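\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Geometric hardness of bilevel programming\\ with the fewest lower-level variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolte, L\^e, Pauwels and Vaiter proved that every semi-algebraic function on $\RR^n$ is the value function of a polynomial bilevel program, with a number of lower-level variables that grows with the description of the function. We show that \emph{one} lower-level variable suffices for every real-valued semi-algebraic function. Moreover, the lower level can be required to have a unique minimizer and global quadratic growth, uniformly in the upper-level variable. If infinite values are allowed, the optimal number of variables is two. It is also two for bounded boxes when $n\geq 3$. For convex lower levels there is no dimension-free bound. Representing all real-valued semi-algebraic functions then takes exactly $n+1$ variables without constraints, and $\sqrt{2n}+O(1)$ variables with box constraints.
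\end{abstract}

\section{Introduction}
We consider bilevel problems of the form
\begin{equation}\label{eq:BP}\tag{BP}
\underset{x\in\RR^n}{\text{Minimize}}\quad P(x,y)\qquad\text{s.t.}\qquad y\in\Theta(x):=\argmin_{y\in\cY}Q(x,y),
\end{equation}
where $n\geq1$ and $P,Q\colon\RR^n\times\RR^m\to\RR$ are continuous. The set $\cY\subseteq\RR^m$ is a \emph{box}, that is, a product of nonempty closed intervals, bounded or not. The graph of $\Theta$ is then closed. We call $m$ the \emph{lower-level dimension}. The optimistic value function is
\[
\varphi(x):=\inf_{y\in\Theta(x)}P(x,y),\qquad \inf\emptyset=+\infty,
\]
and the problem \emph{represents} a function $h$ if $\varphi=h$ on $\RR^n$. The problem is \emph{polynomial} if $P$ and $Q$ are polynomials. The pessimistic formulation is treated in Section~\ref{sec:summary}.

\subsubsection*{Motivations and objectives}
The main representation theorem of Bolte, L\^e, Pauwels and Vaiter \cite[Theorem 2.12]{BLPV} states that polynomial bilevel problems represent exactly the extended-real-valued semi-algebraic functions. For a function described by unions of $|I|$ basic sets with $|J|$ inequalities each, their construction has lower-level dimension $4|I||J|+3$ and, in general, many lower-level minimizers. They leave the quantitative side of the representation open \cite[Remark 2.13]{BLPV}.

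One could therefore hope that a lower level with few variables, or with a unique and well-conditioned solution, leads to a smaller class of value functions. Our objective is to find the lower-level dimension that is actually needed, with and without convexity.

\subsubsection*{Pathologies already occur with a scalar lower level}
Smooth data give a first indication. By \cite[Theorem 1.1]{BLPV}, proper lower semicontinuous functions with closed domain are represented with $C^\infty$ data and $\cY=\RR^3$. In fact one variable is enough, and the class can be identified. Recall that a set is $F_\sigma$ if it is a countable union of closed sets.

\begin{theorem}[Value functions of smooth bilevel problems]\label{th:smooth}
A function $h\colon\RR^n\to\RR\cup\{\pm\infty\}$ is represented by a problem \eqref{eq:BP} if and only if $\{h<c\}$ is $F_\sigma$ for every $c\in\RR$. In that case one can take $P,Q$ of class $C^\infty$ and $\cY=\RR$. This applies to every lower semicontinuous function.
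\end{theorem}

The short proof is in Appendix~\ref{app:smooth}. It stores countably many values along the real line, which polynomials cannot do. The polynomial case is the subject of this paper.

\subsubsection*{Contributions}
\begin{enumerate}
\item \textbf{General lower levels.} Every semi-algebraic $h\colon\RR^n\to\RR$ can be written $h(x)=P(x,y^*(x))$, where $y^*(x)$ is a \emph{scalar}, $P$ and $Q$ are polynomials, and
\[
Q(x,y)\geq Q(x,y^*(x))+(y-y^*(x))^2\qquad\text{for all }(x,y)\in\RR^n\times\RR
\]
(Theorem~\ref{th:scalar}). The characterizations of \cite{BLPV} for extended-real values and for bounded boxes hold with $m=2$ and fail with $m=1$, the latter for $n\geq3$ (Theorems~\ref{th:extended} and~\ref{th:bounded}).
\item \textbf{Convex lower levels.} The least dimension in which unconstrained convex lower levels represent all real-valued semi-algebraic functions is $n+1$ (Theorem~\ref{th:convex}). With box constraints it lies between $\tau(n)$ and $\tau(n)+3$ (Theorem~\ref{th:box}), where
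\[
\tau(n):=\min\{m\in\mathbb{N}\mid m(m+1)/2\geq n\}=\sqrt{2n}+O(1).
\]
The upper bounds use objectives that are quadratic in $y$. The lower bounds hold for convex polynomials of any degree.
\end{enumerate}

\subsection*{A brief account of earlier work}
The closest work is \cite{BLPV}, from which we take the setting and the encoding of a strict inequality $g>0$ by $gz^2=1$. Its results for convex lower levels over boxes concern piecewise polynomial functions, again with no bound on $m$ in terms of $n$.

Motzkin \cite{Motzkin} proved that a semi-algebraic subset of $\RR^N$ is the projection of an algebraic subset of $\RR^{N+1}$, and Pecker \cite{Pecker} gave simple explicit equations. Applied to the graph of a real-valued function, Motzkin's theorem yields $m=2$, without uniqueness or growth. One variable holds the value and the other certifies it. Theorem~\ref{th:scalar} makes a single variable do both. The upper bound in Theorem~\ref{th:bounded}, on the other hand, is a direct application of Pecker's polynomials.

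Henrion, Korda and Lasserre \cite{HKL} study scalar polynomial argmins, which corresponds to $P=y$, and represent several special classes of functions exactly. Their Lemma 2.1 selects one of two polynomial branches by perturbing a square. Proposition~\ref{prop:normal} uses a perturbation of the same kind. Lemma~\ref{lem:primitive}(b) is the classical univariate parametrization of a finite algebraic set, see e.g.\ \cite{Rouillier}, taken over a function field. Lemma~\ref{lem:stable} belongs to the stability theory of convex programs \cite{Bank} and uses a uniform form of Hoffman's error bound \cite{Hoffman,LuoTseng}. We prove both lemmas in the form we need.

\section{Geometric hardness in small lower-level dimension}
Section~\ref{sec:prelim} cuts $\RR^n$ into $n+1$ strata, on each of which a given semi-algebraic function has a scalar representation with denominators. The remaining task is to remove the denominators and to detect the stratum containing $x$. This is done with general lower levels in Section~\ref{sec:general} and with convex ones in Section~\ref{sec:convex}.

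\subsection{Preliminaries}\label{sec:prelim}
\subsubsection*{Semi-algebraic geometry and generic fibers}
Algebraic sets are real, so each is the zero set of one nonnegative polynomial. An extended-real-valued function $h$ is semi-algebraic if the sets $\{h=\pm\infty\}$ and the graph of its finite part are. We write $T_x$ for the fiber of $T\subseteq\RR^n\times\RR^r$ over $x$. Besides the Tarski--Seidenberg theorem, we use the following facts from \cite[Sections 2.6--2.8]{BCR}.
\begin{itemize}
\item[(A)] A semi-algebraic set has the dimension of its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension. A semi-algebraic subset of $Z\times\RR$ with finite fibers over $Z$ has dimension at most $\dim Z$.
\item[(B)] A semi-algebraic function on a closed semi-algebraic subset of $\RR^N$ that is bounded on compact sets, for instance a continuous one, is bounded in absolute value by a polynomial $c(1+\|\cdot\|^2)^M$ with $c>0$. (Apply the univariate growth bound to its supremum over balls.)
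\item[(C)] A closed semi-algebraic set is a finite union of sets $\{g_1\geq0,\dots,g_s\geq0\}$ with polynomial $g_j$.
\end{itemize}
A property holds for \emph{generic} $x$ in an irreducible algebraic set $Z$ if it holds outside a proper algebraic subset of $Z$. We denote by $\RR[Z]$ the ring of polynomial functions on $Z$. Elements of its fraction field $K$ can be evaluated at generic $x$.

\begin{lemma}[Generic bounds and primitive elements]\label{lem:primitive}
Let $Z\subseteq\RR^n$ be an irreducible algebraic set with function field $K$.
\begin{itemize}
\item[(a)] A real-valued semi-algebraic function defined at generic $x\in Z$ is generically bounded above by an element of $K$.
\item[(b)] Let $W\subseteq Z\times\RR^r$ be algebraic with finite fibers. There are a squarefree $F\in K[t]$ with constant term $1$, and $\zeta\in K[t]^r$, such that for generic $x$ the map $\zeta(x,\cdot)$ is a bijection from the real roots of $F(x,\cdot)$ onto $W_x$. In particular, $|W_x|\equiv\deg F \pmod 2$ for generic $x$.
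\end{itemize}
\end{lemma}
\begin{proof}
Let $T\subseteq Z\times\RR$ be semi-algebraic with finite fibers. By (A), some polynomial vanishes on $T$ but not on $Z\times\RR$. Hence $T_x$ generically consists of roots of a fixed monic polynomial $t^d+\sum_{i<d}a_it^i\in K[t]$. These roots are at most $1+\sum_i(1+a_i^2)$, which gives (a).

For (b), let $\mathcal{A}=K\otimes_{\RR[Z]}\RR[W]$. This is a localization of a ring of real-valued functions, so it is reduced. It is generated over $K$ by the coordinates $z_1,\dots,z_r$. They are algebraic over $K$, by the previous paragraph applied to the projections of $W$. Thus $\mathcal{A}$ is a finite product of finite extensions of $K$. Choose a primitive element in each factor, and translate these elements by constants so that their minimal polynomials are distinct and different from $t$. The Chinese remainder theorem gives $\mathcal{A}\simeq K[t]/(F)$ with $F$ squarefree and $F(0)=1$. (If $\mathcal{A}=0$, then $F=1$.)

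Let $\zeta\in K[t]^r$ represent $z$, let $\alpha\in K[z]$ represent $t$, and let $g$ be a polynomial with zero set $W$. Then
\[
F(\alpha(z))=0,\quad \zeta(\alpha(z))=z\quad\text{in }\mathcal{A},\qquad\qquad
g(\zeta(t))\equiv0,\quad\alpha(\zeta(t))\equiv t\pmod F .
\]
These identities involve finitely many denominators. So for generic $x$, the first two hold on $W_x$ and the last two hold at the roots of $F(x,\cdot)$. They say that $\zeta(x,\cdot)$ and $\alpha(x,\cdot)$ are inverse bijections. Finally, $F(x,\cdot)$ generically has $\deg F$ distinct complex roots, and the nonreal ones come in pairs.
\end{proof}

\subsubsection*{A stratified normal form}
\begin{proposition}[Scalar representation on each stratum]\label{prop:normal}
Let $h\colon\RR^n\to\RR^\ell$ be semi-algebraic. There are algebraic sets
\[
\RR^n=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{n+1}=\emptyset,\qquad \dim Z_k\leq n-k,\qquad S_k:=Z_k\setminus Z_{k+1},
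\]
and, for $0\leq k\leq n$, a polynomial $D_k\geq0$ with zero set $Z_{k+1}$, a function $\theta_k\colon S_k\to\RR$, and elements $F_k,q_k\in D_k^{-1}\RR[x,t]$, $p_k\in D_k^{-1}\RR[x,t]^\ell$, such that for all $x\in S_k$ and $t\in\RR$:
\begin{itemize}
\item[(i)] $F_k(x,0)=1$ and $F_k(x,\theta_k(x))=0$;
\item[(ii)] $q_k(x,t)\geq q_k(x,\theta_k(x))+(t-\theta_k(x))^2$;
\item[(iii)] $p_k(x,t)\geq p_k(x,\theta_k(x))=h(x)$, coordinatewise.
\end{itemize}
\end{proposition}
\begin{proof}
Write the graph of $h$ as a finite union of sets $\{f=0,g_1>0,\dots,g_s>0\}$ with a common $s$, and replace each inequality by $g_jz_j^2=1$. We obtain an algebraic set $W\subseteq\RR^n\times\RR^{\ell+s}$ with finite nonempty fibers, such that the first $\ell$ coordinates of every point of $W_x$ form $h(x)$.

\emph{Step 1: generic points of an irreducible algebraic set $Z$.} Apply Lemma~\ref{lem:primitive}(b) to $W\cap(Z\times\RR^{\ell+s})$. For generic $x$, which we omit from the notation, $F$ has simple roots and at least one real root, and $(\zeta_1,\dots,\zeta_\ell)=h$ at every real root. Let $\theta$ be the smallest real root. Then (i) holds.

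Choose $B\in K[t]$ with $BF'\equiv1\pmod F$. For $E\in\{t,\zeta_1,\dots,\zeta_\ell\}$ put
\[
E_0=E-E'BF,\qquad \Omega=(1+t^2)^MF^2,\qquad\text{with }M\geq\max(0,\deg E_0).
\]
At each real root $\xi$ of $F$ we have $E_0'(\xi)=0$ and $E_0(\xi)=E(\xi)\geq E(\theta)$. Hence $E(\theta)-E_0(t)\leq O((t-\xi)^2)$ near $\xi$, while $\Omega$ vanishes there to order exactly two. The quotient $(E(\theta)-E_0)/\Omega$ is also bounded at infinity, so it is bounded above on $\{t\in\RR\mid F(t)\neq0\}$. Its supremum is a semi-algebraic function of $x$. By Lemma~\ref{lem:primitive}(a), there is $c\in K$ such that $\widehat E:=E_0+c\,\Omega$ generically satisfies
\[
\widehat E\geq E(\theta)+\Omega\quad\text{on }\RR,\qquad \widehat E=E\quad\text{at the roots of }F.
\]
The choices $E=\zeta_1,\dots,\zeta_\ell$ give $p\in K[t]^\ell$ satisfying (iii).

For $E=t$, the polynomial $\widehat E-\theta$ is positive except at $\theta$, where it vanishes to order exactly two. So $(\widehat E-\theta)/(t-\theta)^2$ is a positive univariate polynomial. Its minimum $\eta$ is positive and semi-algebraic in $x$. Multiplying $\widehat E$ by an element of $K$ that is generically at least $1/\eta$ gives $q\in K[t]$ satisfying (ii).

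\emph{Step 2: the strata.} Set $D_{-1}=0$ and suppose that $Z_k=\{D_{k-1}=0\}$ has been constructed. If it is empty, take $Z_{k+1}=\emptyset$ and $D_k=1$. Otherwise apply Step 1 to each irreducible component $V_i$ of $Z_k$, and write the resulting $F,q,p$ over a common denominator $d_i\in\RR[x]$. Let $Z_{k+1}$ be the union of the exceptional sets of Step 1, the sets $V_i\cap\{d_i=0\}$, and the pairwise intersections of the components. By (A), $\dim Z_{k+1}<\dim Z_k$.

Let $b_i$ be a polynomial whose zero set is the union of the components other than $V_i$. Then $b=\sum_ib_id_i$ has no zero on $S_k$, and fractions $f_i/d_i$ on the sets $V_i\cap S_k$ are the restrictions of the single fraction $(\sum_ib_if_i)/b$. Finally let $e\geq0$ be a polynomial with zero set $Z_{k+1}$, and set $D_k=(b^2+D_{k-1})e$. Its zero set is $Z_{k+1}$, and $1/b=be/D_k$ on $S_k$.
\end{proof}

\subsection{Value functions with a general polynomial lower level}\label{sec:general}
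We state the main result for maps, so that one lower level can serve several functions at once.

\begin{theorem}[One lower-level variable suffices]\label{th:scalar}
For every semi-algebraic map $h\colon\RR^n\to\RR^\ell$ there are polynomials $Q\in\RR[x,y]$ and $P\in\RR[x,y]^\ell$, with $y$ a single variable, and a function $y^*\colon\RR^n\to\RR$, such that for all $x\in\RR^n$,
\begin{equation}\label{eq:main}
P(x,y^*(x))=h(x),\qquad Q(x,y)\geq Q(x,y^*(x))+(y-y^*(x))^2\quad\text{for all }y\in\RR.
\end{equation}
In particular, every real-valued semi-algebraic function is represented by a polynomial bilevel problem with $\cY=\RR$ and $\Theta(x)=\{y^*(x)\}$.
\end{theorem}

The idea is to rescale $t$ so that the minimizer over $S_k$ escapes to infinity as $x$ approaches $Z_{k+1}$. This leaves the whole line available for an unrelated problem over $Z_{k+1}$.

\begin{proof}
We use Proposition~\ref{prop:normal} and show, by downward induction on $k$, that \eqref{eq:main} can be achieved for all $x\in Z_k$. For $k=n+1$ take $P=0$ and $Q=0$. Suppose that $P^\circ,Q^\circ$ work on $Z_{k+1}$, and drop the index $k$ from $S,D,\theta,F,q,p$.

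\emph{Rescaling.} On $S\times\RR$ we have $F=1+D^{-1}\sum_{i\geq1}f_i(x)t^i$ with polynomials $f_i$. Define
\[
G(x,y)=1+\sum_{i\geq1}f_iD^{2i-1}y^i,\qquad \hat p(x,y)=p(x,D^2y),\qquad \hat q(x,y)=D^{-4}q(x,D^2y),
\]
and put $y^*=\theta/D^2$ on $S$. Then $G$ is a polynomial, $D$ divides $1-G$, and for $x\in S$,
\begin{equation}\label{eq:scaled}
G(x,y^*)=0,\qquad \hat p(x,y^*)=h(x),\qquad \hat q(x,y)\geq\hat q(x,y^*)+(y-y^*)^2.
\end{equation}

\emph{The upper level.} Set $P=(1-G)^2\hat p+GP^\circ$. Since $D\hat p$ is polynomial, the first term is a polynomial multiple of $D$. Hence $P=P^\circ$ on $Z_{k+1}\times\RR$, and $P(x,y^*)=h(x)$ for $x\in S$.

\emph{The lower level.} Write $\hat q-Q^\circ=\sum_ib_iy^i$ with $b_i\in\RR[x][1/D]$, and put
\[
\lambda=\sum_i(1+b_i^2)D^{-i},\qquad \Delta=Q^\circ-\hat q+\lambda .
\]
The function $\lambda$ depends only on $x$, and $\Delta\geq0$ whenever $D>0$ and $D|y|\leq1$. Choose an odd $M\geq1$ such that $D^{M-1}\Delta$ is a polynomial, and let $\chi=(1-G^2)^M$. Then $\chi\Delta$ is a polynomial multiple of $D$. Since $M$ is odd, $1-\chi=G^2\psi$ for a nonnegative polynomial $\psi$.

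The function $\psi\Delta/D$ is continuous on the closed semi-algebraic set $\{D|y|\geq1\}$. By (B), its absolute value is bounded there by a positive polynomial $C(x,y)$. Therefore $\psi\Delta+DC\geq0$ on all of $S\times\RR$. Define
\[
Q=Q^\circ-\chi\Delta+DG^2C .
\]
This polynomial equals $Q^\circ$ on $Z_{k+1}\times\RR$. On $S\times\RR$ we have
\[
Q=\hat q-\lambda+G^2(\psi\Delta+DC)\geq\hat q-\lambda,
\]
with equality at $y=y^*$. Together with \eqref{eq:scaled}, this proves \eqref{eq:main} on $S$, and hence on $Z_k$.
\end{proof}

\begin{remark}
The reduction to one variable has two unavoidable costs. First, $y^*$ has a closed graph, so it is unbounded near every discontinuity of $h$. Second, degrees may be large. The function $\sum_{i}\sqrt{1+x_i^2}$ has degree $2^n$ over $\RR(x)$, and $y^*$ is a root of $\partial_yQ$, so \eqref{eq:main} forces $\deg_yQ>2^n$ for this function.
\end{remark}

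Infinite values cost exactly one more variable. This gives \cite[Theorem 2.12]{BLPV} in optimal dimension.

\begin{theorem}[Extended-real-valued functions]\label{th:extended}
Every semi-algebraic $h\colon\RR^n\to\RR\cup\{\pm\infty\}$ is represented by a polynomial bilevel problem with $\cY=\RR^2$, in which $\Theta(x)$ is a singleton whenever $h(x)$ is finite. For every $n\geq1$, some such $h$ has no polynomial representation with $m=1$.
\end{theorem}
\begin{proof}
Let $h_0=h$ where $h$ is finite, and $h_0=0$ elsewhere. Apply Theorem~\ref{th:scalar} to the map $(h_0,\mathbf{1}_{\{h<+\infty\}},\mathbf{1}_{\{h>-\infty\}})$ to obtain $(P_0,P_1,P_2)$, $Q_0$ and $y^*$. With a second variable $z$, set
\[
U=P_1^2+(\partial_yQ_0)^2,\qquad Q=Q_0+P_2^2\,(1-Uz)^2,\qquad P=P_0+z-1 .
\]
Fix $x$ and let $v=Q_0(x,y^*)$. We have $Q\geq v$, strictly if $y\neq y^*$. There are three cases.
\begin{enumerate}
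\item If $h(x)$ is finite, then $U=P_2=1$ at $y^*$. So $\Theta(x)=\{(y^*,1)\}$ and $\varphi(x)=h(x)$.
\item If $h(x)=-\infty$, then $P_2=0$ at $y^*$. So $\Theta(x)=\{y^*\}\times\RR$ and $\varphi(x)=-\infty$.
\item If $h(x)=+\infty$, then $U=0$ and $P_2=1$ at $y^*$, so $Q>v$ everywhere. The polynomial $U(x,\cdot)$ is nonzero because $Q_0(x,\cdot)$ is not constant. Letting $y\to y^*$ with $z=1/U(x,y)$ gives $Q\to v$. So $\Theta(x)=\emptyset$.
\end{enumerate}
For the last claim, let $h=-\infty$ on $\{x_1>0\}$ and $h=+\infty$ elsewhere, and suppose $m=1$. If $x_1>0$, then $\Theta(x)$ is infinite, so $Q(x,\cdot)$ is constant. Thus $\partial_yQ$ vanishes on an open set, hence identically. But then $\Theta(x)=\cY\neq\emptyset$ for all $x$, and $\varphi$ never equals $+\infty$.
\end{proof}

Over bounded boxes, the value functions of polynomial problems are exactly the semi-algebraic functions that are lower semicontinuous and bounded on compact sets \cite[Theorem 2.15]{BLPV}. A rectangle already produces all of them.

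\begin{theorem}[Bounded boxes]\label{th:bounded}
Every semi-algebraic, lower semicontinuous $h\colon\RR^n\to\RR$ that is bounded on compact sets is represented by a polynomial bilevel problem with $\cY=[-1,1]\times[0,1]$. For every $n\geq3$, some such $h$ has no polynomial representation with $\cY$ a compact interval.
\end{theorem}
\begin{proof}
By (B), $|h|\leq\omega$ for a positive polynomial $\omega$. By (C), there are polynomial maps $g_i\colon\RR^{n+1}\to\RR^s$ with
\[
\{(x,t)\mid\omega(x)t\geq h(x)\}=\bigcup_i\{g_i\geq0\}.
\]
Let $R_s$ be Pecker's polynomial, recalled in Lemma~\ref{lem:pecker}, and set
\[
P(x,t,z)=\omega(x)t,\qquad Q(x,t,z)=\prod_iR_s\bigl(g_i,(s+\|g_i\|^2)z\bigr)^2 .
\]
Since $2\sum_jg_{ij}\leq s+\|g_i\|^2$, the $i$th factor vanishes for some $z\in[0,1]$ if and only if $g_i(x,t)\geq0$. So the minimum of $Q(x,\cdot,\cdot)$ on $\cY$ is zero, and $\Theta(x)$ projects onto the $t$-interval $[h(x)/\omega(x),1]$. Hence $\varphi=h$.

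For $n\geq3$, let $L=\{x_1=x_2=0\}$. Put $h=x_1^2/(x_1^2+x_2^2)$ outside $L$ and $h=-\mathbf{1}_{\{x_3=0\}}$ on $L$. This function is semi-algebraic, bounded and lower semicontinuous. Suppose that it is represented over a compact interval $\cY$, and fix $\bar x\in L$. For each $c\in[0,1]$ there are $x_\nu\to\bar x$ and $y_\nu\in\Theta(x_\nu)$ with $P(x_\nu,y_\nu)=h(x_\nu)=c$. By compactness, $P(\bar x,\cdot)$ takes the value $c$ on $\Theta(\bar x)$. Thus $\Theta(\bar x)$ is infinite, so $Q(\bar x,\cdot)$ is constant and $h(\bar x)=\min_\cY P(\bar x,\cdot)$. This makes $h$ continuous along $L$, which it is not.
\end{proof}

\subsection{Value functions with a convex lower level}\label{sec:convex}
We call the lower level \emph{convex} if $Q(x,\cdot)$ is convex on $\RR^m$ for every $x$. Both lower bounds of this section come from the same function. Let $X_k=\{x\in\RR^n\mid x_1=\dots=x_k=0\}$ for $0\leq k\leq n$, and
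\[
h_n(x)=\begin{cases}1&\text{if }x_1<0,\\ -\max\{k\mid x\in X_k\}&\text{otherwise.}\end{cases}
\]
It is semi-algebraic and lower semicontinuous, and it takes only $n+2$ values.

\begin{theorem}[Unconstrained convex lower levels]\label{th:convex}
Every semi-algebraic $h\colon\RR^n\to\RR$ is represented by a polynomial bilevel problem with $\cY=\RR^{n+1}$ and $Q$ convex quadratic in $y$. Every polynomial representation of $h_n$ with $\cY=\RR^m$ and a convex lower level has $m\geq n+1$.
\end{theorem}

The lower bound rests on a stability lemma. Let $A(x)$ be the matrix whose $j$th column lists the coefficients of the polynomial $\partial_{y_j}Q(x,\cdot)$. Its entries are polynomials in $x$, and $\ker A(x)$ is the space of directions along which $Q(x,\cdot)$ is invariant. If the lower level is convex, then
\begin{equation}\label{eq:argmin}
\Theta(x)=\cY\cap(y+\ker A(x))\qquad\text{for every }y\in\Theta(x).
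\end{equation}
Indeed, $Q(x,\cdot)$ is constant on the segment joining two minimizers. Being a polynomial, it is constant on the whole line through them. A finite convex function that is constant on a line is constant on every parallel line \cite[Section 8]{Rockafellar}.

\begin{lemma}[A downward jump requires a loss of rank]\label{lem:stable}
Consider a polynomial bilevel problem with a convex lower level and $\Theta(x)\neq\emptyset$ for all $x$. Let $x_\nu\to\bar x$, and assume one of the following:
\begin{itemize}
\item[(a)] $\cY=\RR^m$ and $\rank A(x_\nu)=\rank A(\bar x)$ for all large $\nu$;
\item[(b)] every set of columns that is linearly independent in some $A(x_\nu)$ is linearly independent in $A(\bar x)$.
\end{itemize}
Then $\limsup_\nu\varphi(x_\nu)\leq\varphi(\bar x)$.
\end{lemma}
\begin{proof}
Write $A_\nu=A(x_\nu)$ and fix $\bar y\in\Theta(\bar x)$. By continuity there is $C$ such that, for large $\nu$,
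\begin{equation}\label{eq:hoffman}
\|d\|\leq C\|A_\nu d\|
\end{equation}
for every $d$ whose support indexes independent columns of $A(\bar x)$. We claim that for large $\nu$ some $d_\nu\in\Theta(x_\nu)-\bar y$ satisfies \eqref{eq:hoffman}.

In case (a), a column basis of $A(\bar x)$ is a column basis of $A_\nu$ for large $\nu$. The set $\Theta(x_\nu)-\bar y$ is a coset of $\ker A_\nu$, so it contains a vector supported on this basis.

In case (b), choose $d_\nu\in\Theta(x_\nu)-\bar y$ of least $\ell_1$ norm. Let $O$ be the cone of vectors $e$ that vanish where $d_\nu$ does and satisfy $e_j(d_\nu)_j\geq0$ for all $j$. Suppose $0\neq e\in O\cap\ker A_\nu$. For small $\varepsilon>0$, the point $\bar y+d_\nu-\varepsilon e$ lies coordinatewise between $\bar y$ and $\bar y+d_\nu$. It belongs to the box, hence to $\Theta(x_\nu)$, which contradicts minimality. Thus $\{e\in O\mid A_\nu e=A_\nu d_\nu\}$ is a bounded polyhedron containing $d_\nu$. Its vertices are supported on independent columns of $A_\nu$, so by (b) they have norm at most $C\|A_\nu d_\nu\|$. The claim follows.

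We now show that $d_\nu\to0$. Otherwise, along a subsequence, $\|d_\nu\|\geq\varepsilon>0$ and $e_\nu=\varepsilon d_\nu/\|d_\nu\|$ converges to some $e$. By convexity, $\bar y+e_\nu\in\cY$ and $Q(x_\nu,\bar y+e_\nu)\leq Q(x_\nu,\bar y)$. In the limit $\bar y+e\in\Theta(\bar x)$, so $A(\bar x)e=0$ by \eqref{eq:argmin}. But \eqref{eq:hoffman} gives $\varepsilon\leq C\|A(\bar x)e\|$, a contradiction. Hence $\limsup_\nu\varphi(x_\nu)\leq P(\bar x,\bar y)$, and we take the infimum over $\bar y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
\emph{Upper bound.} Apply Proposition~\ref{prop:normal}. The set $Z_n$ is finite, so $h$ agrees on it with a polynomial $\pi$. Use the variables $w_0,\dots,w_{n-1},t$, put $e_k=D_kw_k$ and $e_{-1}=0$, and set
\[
Q=\sum_{k<n}(1-e_k)^2,\qquad P=\sum_{k<n}(e_k-e_{k-1})\,w_k\,(D_kp_k)(x,t)+(1-e_{n-1})\,\pi(x).
\]
On $\Theta(x)$ the variable $t$ is free, and $e_k$ equals $0$ if $x\in Z_{k+1}$ and $1$ otherwise. So $e_k-e_{k-1}=\mathbf{1}_{S_k}(x)$. It follows that on $\Theta(x)$ we have $P=p_k(x,t)$ if $x\in S_k$ with $k<n$, and $P=\pi(x)$ if $x\in Z_n$. By (iii), $\varphi=h$.

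\emph{Lower bound.} Suppose $\varphi=h_n$. For $0\leq k<n$, choose a generic $\bar x\in X_{k+1}$, so that $h_n(\bar x)=-k-1$ and every column submatrix of $A$ attains at $\bar x$ its maximal rank on $X_{k+1}$. Perturbing the $(k+1)$th coordinate by $1/\nu$ gives
\begin{equation}\label{eq:jump}
x_\nu\in X_k,\qquad x_\nu\to\bar x,\qquad \varphi(x_\nu)=\varphi(\bar x)+1 .
\end{equation}
Let $\rho_k$ be the maximal rank of $A$ on $X_k$. If $\rho_k=\rho_{k+1}$, lower semicontinuity of the rank gives hypothesis (a) of Lemma~\ref{lem:stable}, which contradicts \eqref{eq:jump}. So $m\geq\rho_0>\dots>\rho_n\geq0$, and it remains to exclude $\rho_0=m$.

Suppose $\rho_0=m$. Fix $x'\in\RR^{n-1}$ such that $\gamma(s)=\det\bigl(A(s,x')^\top A(s,x')\bigr)$ is a nonzero polynomial. When $\gamma(s)\neq0$, the set $\Theta(s,x')$ is a singleton by \eqref{eq:argmin}, and it is the set of critical points of $Q(s,x',\cdot)$. Hence the algebraic set
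\[
W=\{(s,y,w)\mid \gamma(s)w=1,\ \nabla_yQ(s,x',y)=0,\ P(s,x',y)=0\}
\]
has finite fibers over $s\in\RR$. With finitely many exceptions, $|W_s|=1$ for $s>0$ and $|W_s|=0$ for $s<0$. This contradicts the parity statement in Lemma~\ref{lem:primitive}(b).
\end{proof}

\subsubsection{Extension to box constraints}
With sign constraints, a jump no longer requires a drop in the rank of $A$. A new dependence among its columns can be enough, and this can happen about $m^2/2$ times in succession.

\begin{theorem}[Convex lower levels over boxes]\label{th:box}
Every semi-algebraic $h\colon\RR^n\to\RR$ is represented by a polynomial bilevel problem with $\cY=[0,\infty)^{\tau(n)+1}\times\RR^2$ and $Q$ convex quadratic in $y$. Every polynomial representation of $h_n$ with a convex lower level over a box, bounded or not, has $m\geq\tau(n)$.
\end{theorem}

The upper bound uses a small quadratic program whose optimal value reveals the stratum containing $x$.

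\begin{lemma}[Detecting the strata]\label{lem:detect}
Let $S_0,\dots,S_n$ be as in Proposition~\ref{prop:normal}, and let $r=\tau(n)+1$. There are a polynomial $Q(x,u)$, convex quadratic in $u\in\RR^r$, and $v_0,\dots,v_n\in\RR[x]$ with the following property. For $x\in S_k$, the minimum of $Q(x,\cdot)$ on $[0,\infty)^r$ is attained and equals $v_k(x)$, and $v_l(x)<v_k(x)$ for all $l<k$.
\end{lemma}
\begin{proof}
Call a function of $x$ \emph{regular} if it is a quotient of polynomials whose denominator is positive on $\RR^n$. It suffices to construct regular $v_k$ and a $Q$ with regular coefficients, since we can then multiply them all by a common positive denominator.

\emph{Indices.} For $j=r-1,\dots,0$ define a total order $\prec_j$ on $\{j+1,\dots,r\}$ as follows: $j+1$ comes first, and the other elements follow in the reverse of the order $\prec_{j+1}$. List the $N=r(r-1)/2\geq n$ pairs $(j,i)$ with $1\leq j<i\leq r$ by increasing $j$, and for fixed $j$ according to $\prec_j$. Let $\kappa(j,i)\in\{1,\dots,N\}$ be the position of $(j,i)$. Also set $\kappa(0,i)=0$ for the last element $i$ of $\prec_0$. Each $k\in\{0,\dots,n\}$ is then $\kappa(j,i)$ for exactly one pair.

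\emph{Coefficients.} Put $D_k=1$ and $Z_{k+1}=\emptyset$ for $k>n$. For $1\leq k\leq N$ let
\[
\delta_k=\frac{D_{k-1}}{2(1+D_{k-1})}\in[0,1/2],\qquad a_k=\delta_k\delta_{k+1}\cdots\delta_N .
\]
The zero set of $a_k$ is $Z_k$, and $2a_k\leq a_{k'}$ for $k<k'$. Let $\Lambda$ be the lower triangular $r\times r$ matrix with $\Lambda_{ii}=1$ and $\Lambda_{ij}=a_{\kappa(j,i)}$ for $i>j$. The definition of the orders gives
\begin{equation}\label{eq:order}
i\prec_j i'\quad\Longrightarrow\quad \Lambda_{i,j+1}\geq2\Lambda_{i',j+1}\qquad(0\leq j<r).
\end{equation}
Let $c_r=1$ and $c_j=\Lambda_{j+1,j}^3\,c_{j+1}$ for $1\leq j<r$. The lower-level problem is
\begin{equation}\label{eq:QP}
\underset{s\in\RR^r}{\text{Minimize}}\quad\sum_{l=1}^rc_ls_l^2\qquad\text{s.t.}\qquad \Lambda s\geq\mathbf{1}.
\end{equation}
The entries of $\Lambda^{-1}$ are regular. In the variable $u=\Lambda s-\mathbf{1}\in[0,\infty)^r$, the objective is therefore a convex quadratic $Q(x,u)$ with regular coefficients.

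\emph{The functions $v_k$.} Let $k=\kappa(j,i)$ and $\lambda=\Lambda_{i,j+1}$. Where $c_{j+1}>0$, put $\sigma_k=\sum_{l>j}\Lambda_{il}^2/c_l$. If $j=r-1$, then $\lambda=\sigma_k=1$ and we set $v_k=1$.

If $j<r-1$, then $\Lambda_{j+2,j+1}$ is $\lambda$ times a monomial in $\delta_1,\dots,\delta_N$, because $j+2$ is first for $\prec_{j+1}$. So for $l\geq j+2$ the fraction
\[
\beta_l:=\frac{c_{j+1}}{\lambda^2c_l}=\lambda^{-2}\prod_{b=j+1}^{l-1}\Lambda_{b+1,b}^3
\]
simplifies to a monomial in the $\delta$'s that is divisible by $\prod_{b=j+1}^{l-1}\Lambda_{b+1,b}$. Thus $\beta_l$ is regular, $0\leq\beta_l\leq2^{-(l-j-1)}$, and $\beta_l=0$ on $Z_{\kappa(j+1,j+2)}$. Define the regular function
\[
v_k=\frac{\beta_r}{1+\sum_{l\geq j+2}\Lambda_{il}^2\beta_l},
\]
whose denominator lies in $[1,2]$. In both cases, wherever $c_{j+1}>0$ we have $\lambda>0$ and
\begin{equation}\label{eq:sigma}
v_k=\frac1{\sigma_k},\qquad \frac{\lambda^2}{c_{j+1}}\leq\sigma_k\leq\frac{2\lambda^2}{c_{j+1}} .
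\end{equation}

\emph{The optimal value.} Let $x\in S_k$ with $k=\kappa(j,i)$. Then $a_l=0$ exactly when $l\leq k$. Hence $c_l=\Lambda_{il}=0$ for $l\leq j$, and $c_l>0$ for $l>j$. Row $i$ of the constraint reads $\sum_{l>j}\Lambda_{il}s_l\geq1$. By the Cauchy--Schwarz inequality, the value of \eqref{eq:QP} is at least $1/\sigma_k$.

To attain this value, take $s_l=\Lambda_{il}/(c_l\sigma_k)$ for $l>j$, and take $s_1,\dots,s_j$ positive and large, which costs nothing. All entries of $\Lambda$ and $s$ are nonnegative, and we check each row.
\begin{itemize}
\item Row $i$ holds with equality.
\item A row $i'\prec_j i$ holds because $\Lambda_{i',j+1}\geq2\lambda$ by \eqref{eq:order} and $s_{j+1}\geq1/(2\lambda)$ by \eqref{eq:sigma}.
\item A row $i'\succ_j i$ exists only if $j\geq1$. It holds because $\Lambda_{i'j}>0$ and $s_j$ is large.
\item A row $i'\leq j$ holds because $\Lambda_{i'i'}=1$ and $s_{i'}$ is large.
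\end{itemize}
So the minimum is attained and equals $v_k(x)>0$.

\emph{Strict inequalities.} Let $k=\kappa(j,i)<k'=\kappa(j',i')$ and $x\in S_{k'}$. If $j<j'$, then $x\in Z_{\kappa(j+1,j+2)}$, so $v_k(x)=0<v_{k'}(x)$. If $j=j'$, then $i\prec_ji'$ and $c_{j+1}(x)>0$. By \eqref{eq:order} and \eqref{eq:sigma},
\[
\sigma_{k'}\leq\frac{2\Lambda_{i',j+1}^2}{c_{j+1}}\leq\frac{\Lambda_{i,j+1}^2}{2c_{j+1}}<\sigma_k,
\]
and again $v_k(x)<v_{k'}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:box}]
\emph{Upper bound.} Apply Proposition~\ref{prop:normal} and Lemma~\ref{lem:detect}. Let $\Gamma$ be the closed semi-algebraic set of pairs $(x,u)$ such that $u$ minimizes $Q(x,\cdot)$ on $[0,\infty)^r$. Define the polynomials
\[
e_k=\prod_{l<k}(Q-v_l),\qquad G=\sum_{k=0}^ne_kD_k^2,\qquad H=\sum_{k=0}^ne_kD_k\,(D_kp_k)(x,t).
\]
Let $(x,u)\in\Gamma$ with $x\in S_k$. Then $D_l=0$ for $l<k$, $e_l=0$ for $l>k$, and $e_kD_k^2>0$. Hence $G>0$ and $H/G=p_k(x,t)$ at such a point. By (B), there is a polynomial $C(x,u,t)$ with $C\geq H/G$ on $\Gamma\times\RR$.

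Add two free lower-level variables $t,w$ that do not appear in $Q$, and set
\[
P=Hw(2-Gw)+C(1-Gw)^2 .
\]
On $\Gamma\times\RR^2$ we have $P=H/G+(C-H/G)(1-Gw)^2$. For $x\in S_k$, minimizing over $w$ gives $p_k(x,t)$, and minimizing next over $t$ gives $h(x)$.

\emph{Lower bound.} Suppose $\varphi=h_n$. Let $V_k$ be the Zariski closure of $\{A(x)^\top A(x)\mid x\in X_k\}$ in the space of symmetric $m\times m$ matrices. Each $V_k$ is irreducible, as the closure of a polynomial image of a linear space, and $V_0\supseteq\dots\supseteq V_n$.

Fix $k<n$ and take $\bar x$ and $x_\nu$ as in \eqref{eq:jump}. Hypothesis (b) of Lemma~\ref{lem:stable} must fail. So some set of columns is independent at a point of $X_k$ and dependent at $\bar x$. By the choice of $\bar x$, it is dependent on all of $X_{k+1}$. The corresponding principal minor of $A^\top A$ vanishes on $V_{k+1}$ but not on $V_k$. By (A), $\dim V_k>\dim V_{k+1}$. Therefore $n\leq\dim V_0\leq m(m+1)/2$.
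\end{proof}

\subsection{Summary of the results and the pessimistic formulation}\label{sec:summary}
Table~\ref{tab:summary} gives the least lower-level dimension in which polynomial bilevel problems represent every function of the indicated class on $\RR^n$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Lower-level objective & Feasible set & Semi-algebraic functions & Least dimension\\
\midrule
General & $\RR^m$ & real-valued & $1$\\
General & any box & extended-real-valued & $2$\\
General & bounded box & l.s.c., bounded on compact sets & $2$ (for $n\geq3$)\\
Convex & $\RR^m$ & real-valued & $n+1$\\
Convex & any box & real-valued & in $[\tau(n),\tau(n)+3]$\\
\bottomrule
\end{tabular}
\caption{Lower-level dimension needed for each class (l.s.c.: lower semicontinuous).}
\label{tab:summary}
\end{table}

The pessimistic value function is $\sup_{y\in\Theta(x)}P(x,y)$, with $\sup\emptyset=-\infty$. It is the negative of the optimistic value function of $(-P,Q,\cY)$. The table therefore holds for the pessimistic formulation as well, with upper semicontinuity in the third row.

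\section{Conclusion}
A scalar lower level with a unique minimizer and uniform quadratic growth already produces every real-valued semi-algebraic function. These assumptions alone therefore give no further regularity of the value function. Convexity does impose a restriction in fixed dimension, because it limits the number of nested downward jumps.

Three points are not settled here. Theorem~\ref{th:box} leaves an additive gap of three. We do not know whether an interval suffices in Theorem~\ref{th:bounded} when $n\leq2$. For convex lower levels over bounded boxes, we have proved only the lower bound on the dimension.

\appendix
\section{Smooth bilevel problems with a scalar lower level}\label{app:smooth}
As in \cite{BLPV}, we use Whitney's theorem that every closed subset of $\RR^N$ is the zero set of a $C^\infty$ function \cite[Theorem 2.29]{Lee}.

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
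The set $\{\varphi<c\}$ is the projection of the intersection of the closed graph of $\Theta$ with the open set $\{P<c\}$. This intersection is a countable union of compact sets, and so is its projection.

Conversely, write each set $\{h<c\}$, $c\in\mathbb{Q}$, as a countable union of compact sets, possibly empty. Enumerate all the resulting pairs of a level and a compact set as $(c_i,T_i)_{i\in\mathbb{N}}$. Then $h(x)=\inf\{c_i\mid x\in T_i\}$. The set $\bigcup_iT_i\times\{i\}$ is closed in $\RR^{n+1}$, so it is the zero set of a smooth function $g$. Let $P$ be a smooth function of $y$ with $P(i)=c_i$ for all $i$, and let
\[
Q(x,y)=e^{-y^2}\frac{g(x,y)^2}{1+g(x,y)^2}.
\]
For every $x$ we have $\inf_yQ(x,y)=0$. Hence $\Theta(x)=\{i\mid x\in T_i\}$ and $\varphi=h$. Finally, if $h$ is lower semicontinuous, then $\{h<c\}=\bigcup_{j\geq1}\{h\leq c-1/j\}$ is $F_\sigma$.
\end{proof}

\section{Pecker's polynomials}
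The following construction is due to Pecker \cite{Pecker}. We include a proof of the properties used in Theorem~\ref{th:bounded}.

\begin{lemma}\label{lem:pecker}
For every $s\geq1$ there is a polynomial $R_s(a,u)$, with $a\in\RR^s$ and $u\in\RR$, such that $R_s(a,\cdot)$ has a nonnegative root if and only if $a\geq0$. Every nonnegative root is at most $2\sum_ja_j$.
\end{lemma}
\begin{proof}
Take $R_1=u-a_1$. For $a\in\RR^{s+1}$, let $\sigma=\sum_ja_j$ and $b_j=a_{j+1}(a_1+\dots+a_j)$ for $1\leq j\leq s$. Then $2\sum_jb_j=\sigma^2-\|a\|^2$. Define $R_{s+1}(a,u)=R_s(b,(u-\sigma)^2)$.

If $a\geq0$, then $b\geq0$, so $R_s(b,\cdot)$ has a root $v\geq0$. Then $\sigma+\sqrt v$ is a nonnegative root of $R_{s+1}(a,\cdot)$.

Conversely, let $u\geq0$ be a root. By induction, $b\geq0$ and $(u-\sigma)^2\leq\sigma^2-\|a\|^2$. The first condition forces all nonzero $a_j$ to have the same sign. The second reads $u^2+\|a\|^2\leq2u\sigma$, which rules out $\sigma<0$. So $a\geq0$, and $|u-\sigma|\leq\sigma$ gives $u\leq2\sigma$.
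\end{proof}

\end{document}
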